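# THE WEIERSTRASS THEOREM FOR BIFUNCTIONS IN GAMES: HOW LONG MUST THE EXCLUDED CYCLES BE?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khanh and Quan obtained pure Nash equilibria, for compact strategy sets and closed level sets, by excluding negative cycles of the Nikaido–Isoda bifunction of every length. In the same setting, we show that excluding lengths up to four is sufficient, and up to three is not, in three cases: two players; any number of players with at most one payoff tie at each profile; and any number of players with continuous payoffs and nowhere dense ties. With at most $t\ge1$ ties at each profile, lengths up to $4t$ suffice. In finite games this hypothesis also forces the complex of equilibria to have Euler characteristic one, and an example shows that this conclusion needs a bound growing linearly in $t$. For approximate saddle points, every finite bound of at least four costs exactly a factor of two in accuracy.

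**Key words.** Weierstrass theorem for bifunctions, cyclic anti-quasimonotonicity, Nikaido–Isoda bifunction, noncooperative games, saddle points, unique sink orientations

**AMS subject classifications.** 91A10, 90C47, 49J35, 05C20

## 1. Introduction.

Existence theorems without convexity often rest on acyclicity. A basic example is the maximal-element theorem of Bergstrom [1] and Walker [14]. Its bifunction form is the Weierstrass theorem of Khanh and Quan [9, Theorem 2.7]. It states that if $X$ is compact, the sets $\operatorname{lev}_{\ge}\Phi(\cdot,y)=\{x\mid \Phi(x,y)\ge0\}$ are closed, and $\Phi$ is negative on all steps of no cycle, then some $\bar x$ satisfies $\Phi(\bar x,y)\ge0$ for all $y$. Saddle points and Nash equilibria are derived from it in [9, Corollaries 4.3 and 4.6]. The hypothesis consists of infinitely many conditions, one for each cycle length. Cotrina and Svensson [6] replaced it by a finite intersection property, which under these topological assumptions is equivalent to solvability. It is natural to ask how many of the cyclic conditions are really needed.

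For two players there are results of a local nature. Shapley [12] proved that a matrix has a saddle point if all its $2\times2$ submatrices do. This fails for bimatrix games, for which Boros et al. [2], [3], [4] described minimal equilibrium-free games and found criteria based on forbidden $2\times2$ subgames. In particular, the case of two players without ties in our existence results follows from [4]. Simultaneous best-reply paths were studied by Kukushkin [10]. For many players without ties, the closest work is on unique sink orientations of cubes and grids [7], [13], where counting arguments link unique sources to unique sinks. The minimal cube orientations that fail to be of this kind were characterized by Bosshard and Gärtner [5]. We know of no earlier bound on the cycle length in [9, Corollary 4.6] that is independent of the numbers of players and strategies.

In this paper, we obtain such a bound in terms of the number of ties alone. It equals four when each profile has at most one tie. Four also suffices for two players with arbitrary ties, and for continuous games with nowhere dense ties. Examples show that none of the lengths two, three, and four can be omitted. Two further lower bounds mark the limits of the improvement. No bound independent of the number of ties controls the topology of the equilibrium set, and no finite bound recovers the accuracy that [9] gives for approximate saddle points. We do not decide whether existence alone follows from a fixed bound when there are three or more players and arbitrarily many ties.

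Section 2 introduces the conditions of finite order. Section 3 treats finite games and contains the main argument and the examples of sharpness. Section 4 passes to compact strategy sets and to saddle points. Section 5 collects concluding remarks. Throughout, equilibria are in pure strategies and $\mathbb Z_k$ denotes the integers modulo $k$.

## 2. Cyclic anti-quasimonotonicity of finite order.

DEFINITION 2.1. *Let $\Phi:X\times X\to\mathbb R$. Points $x^1,\dots,x^k$, not necessarily distinct, form a* negative cycle *of length $k$ if $\Phi(x^j,x^{j+1})<0$ for all $j$, where $x^{k+1}:=x^1$. We say that $\Phi$ satisfies $(\mathcal C_m)$ if it has no negative cycle of length at most $m$.*

Cyclic anti-quasimonotonicity in the sense of [9] means that $(\mathcal C_m)$ holds for every $m$. For general bifunctions no single $m$ is enough. On $\mathbb Z_{m+1}$, put $\Phi(x,x+1)=-1$ and $\Phi=0$ elsewhere. Then $(\mathcal C_m)$ holds and there is no solution.

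Now consider a game with nonempty strategy sets $X_1,\dots,X_n$ and payoffs $f_i:X=\prod_iX_i\to\mathbb R$. Strategies of different players are regarded as distinct objects. A profile $x$ *uses* the strategies $x_1,\dots,x_n$. For $s\in X_i$, let $x[s]$ be the profile obtained by replacing $x_i$ with $s$, and define the *gain*

$$g(x,s)=f_i(x[s])-f_i(x).$$

Then

$$g(x,x_i)=0,\qquad g(x[s],x_i)=-g(x,s). \tag{2.1}$$

The *Nikaido–Isoda bifunction* is $\Phi(x,y)=-\sum_i g(x,y_i)$. A profile $x$ is a Nash equilibrium exactly when $\Phi(x,y)\ge0$ for all $y$.

DEFINITION 2.2. (a) *A* tie *at $x$ is a strategy $s$ not used by $x$ such that $g(x,s)=0$.*

(b) *There is a* move *from $x$ to $y$, written $x\Rightarrow y$, if $g(x,y_i)\ge0$ for all $i$, with strict inequality for some $i$.*

(c) *A* box *is a product $B=\prod_iB_i$ of nonempty sets $B_i\subseteq X_i$. We write $S(B)=\bigcup_iB_i$ and, for finite $B$, $\dim B=\sum_i(|B_i|-1)$. The* subgame on $B$ *is the restriction of the game to $B$.*

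Since $x\Rightarrow y$ implies $\Phi(x,y)<0$, condition $(\mathcal C_m)$ excludes cycles of at most $m$ moves.

Exact potential games can be recognized from cycles of length four [11]. The next example shows that there is no such collapse here, even for two players without ties.

*Example* 2.3. Let $m\ge2$ and $X_1=X_2=\{0,\dots,m\}$. Put $h(a,b)=1$ if $a\equiv b+1 \pmod{m+1}$, $h(a,a)=0$, and $h(a,b)=-1$ otherwise. Define

$$f_1(a,b)=2^a+\tfrac13h(a,b),\qquad f_2(a,b)=-2^b.$$

There are no ties. With $u(a,b)=2^a-2^b$ we have

$$\Phi(x,y)=u(x)-u(y)+\tfrac13\big(h(x)-h(y_1,x_2)\big).$$

As $u$ is integer-valued, $\Phi(x,y)<0$ implies $u(y)\ge u(x)$. So $u$ is constant on any negative cycle. The only level set of $u$ with more than one point is the diagonal, and there $\Phi((b,b),(a,a))<0$ exactly when $a\equiv b+1$. Thus $(\mathcal C_m)$ holds and $(\mathcal C_{m+1})$ fails.

## 3. Finite games.

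All games in this section are finite.

### 3.1. Any number of players.

For an integer $t\ge1$, we consider the following condition.

$(\mathcal H_t)$ *Every profile has at most $t$ ties, and there is no cycle of at most $4t$ moves.*

The plan is to show that each subgame has a unique "source" and then to count. In the presence of ties, the source has to be a box rather than a profile.

DEFINITION 3.1. *A box $Q$ is* flat *if $g(x,s)=0$ for all $x\in Q$ and $s\in S(Q)$. For a flat box $Q$, put*

$$P(Q)=\{s\mid g(x,s)>0\text{ for some }x\in Q\}.$$

*A* base *of a box $B$ is a flat box $Q\subseteq B$ such that $S(B)\setminus S(Q)\subseteq P(Q)$.*

The sets $P(Q)$ and $S(Q)$ are disjoint, and no move joins two profiles of a flat box. We will also use the following observation.

$(*)$ If each member of a nonempty set $W$ of profiles is reached from a member of $W$ by a path of between $1$ and $\ell$ moves, then there is a cycle of at most $\ell|W|$ moves.

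To see this, follow the paths backward until a member of $W$ repeats.

PROPOSITION 3.2. *Assume $(\mathcal H_t)$. Every flat box $Q$ can be linearly ordered so that $x$ precedes $y$ whenever $g(x,s)>0>g(y,s)$ for some strategy $s$.*

*Proof.* For $x,y\in Q$, write $x\succ y$ if such an $s$ exists. In that case flatness and (2.1) give

$$x\Rightarrow y[s]\Rightarrow y. \tag{3.1}$$

It is enough to prove that $\succ$ is acyclic. Suppose that $x^1\succ\dots\succ x^k\succ x^1$ is a shortest cycle, so $k\ge2$. Choose $s_j$ with $g(x^j,s_j)>0>g(x^{j+1},s_j)$.

For $l\notin\{j,j+1\}$ we have $g(x^l,s_j)=0$. Otherwise $x^l\succ x^{j+1}$ or $x^j\succ x^l$, and either relation would shorten the cycle. Hence $s_1,\dots,s_k$ are distinct, and $s_2,\dots,s_{k-1}$ are ties at $x^1$ lying outside $S(Q)$. Since $Q$ has more than one profile, $x^1$ also has a tie in $S(Q)$. Therefore $k-1\le t$. By (3.1) there is a cycle of $2k\le2t+2\le4t$ moves, a contradiction. ∎

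PROPOSITION 3.3. *Assume $(\mathcal H_t)$, and let $Q$ be a base of $B$. There is a set $K\subseteq Q$ with $|K|\le t$ such that each $y\in B\setminus Q$ satisfies $x\Rightarrow y$ for some $x\in K$.*

*Proof.* Order $Q$ as in Proposition 3.2. For $s\in S(B)\setminus S(Q)$, let $\pi(s)$ be the first $x\in Q$ with $g(x,s)>0$. Let $K$ be the range of $\pi$.

Given $y\in B\setminus Q$, let $x$ be the earliest of the profiles $\pi(y_i)$ with $y_i\notin S(Q)$. Then $g(x,y_i)>0$ for some $i$. If $g(x,y_j)<0$ for some $j$, then $y_j\notin S(Q)$ and $\pi(y_j)$ precedes $x$, which is impossible. Thus $x\Rightarrow y$.

It remains to bound $|K|$. This is trivial if $|Q|=1$. Otherwise let $\sigma$ be the first profile of $Q$. It has a tie in $S(Q)$, and so at most $t-1$ ties outside $S(Q)$. For $s\in S(B)\setminus S(Q)$, we cannot have $g(\sigma,s)<0$, since $\pi(s)$ would then precede $\sigma$. So either $\pi(s)=\sigma$ or $s$ is a tie at $\sigma$. Hence $|K|\le1+(t-1)$. ∎

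PROPOSITION 3.4. *Under $(\mathcal H_t)$, every box has exactly one base.*

*Proof.* (Uniqueness.) Let $Q\ne Q'$ be bases of $B$, with sets $K,K'$ from Proposition 3.3. If $Q\subsetneq Q'$, then a strategy in $S(Q')\setminus S(Q)$ has positive gain at some profile of $Q$, contrary to the flatness of $Q'$. So there is a profile in $Q\setminus Q'$.

Each profile of $Q\setminus Q'$ is reached in one move from a member of $K'$, and this member lies outside $Q$ because $Q$ is flat. The same holds with the roles exchanged. Applying $(*)$ to $(K\setminus Q')\cup(K'\setminus Q)$ gives a cycle of at most $2t$ moves, a contradiction.

(Existence.) Suppose that $B$ is an inclusion-minimal box without a base. Call $x\in B$ *active* if $g(x,s)>0$ for some $s\in S(B)$. A flat box is its own base, so $B$ is not flat, and by (2.1) it contains an active profile. The starting point of any move inside $B$ is active.

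If $s\in B_i$ and $|B_i|\ge2$, let $B-s$ be the box obtained by deleting $s$. By minimality it has a base $Q_s$. Let $K_s$ be the corresponding set from Proposition 3.3. Since $Q_s$ is not a base of $B$,

$$g(x,s)\le0\quad\text{for all }x\in Q_s. \tag{3.2}$$

If $y\in B$ and $g(y,s)>0$ with $s\in S(B)$, then $y\in(B-s)\setminus Q_s$, so $y$ is reached in one move from $K_s$. Thus every active profile is the end of a move inside $B$. We distinguish two cases.

*Case* 1 (some active $\sigma$ satisfies $g(\sigma,r)\ge0$ for all $r\in S(B)$). Choose $s\in S(B)$ with $g(\sigma,s)>0$ and put $W=K_s\cup\{\sigma\}$. There is a move from $\sigma$ to every profile of $B$ that uses $s$. Hence every profile of $B\setminus Q_s$ is reached in one move from $W$.

An active profile in $Q_s$ is the end of a move inside $B$, and this move starts outside the flat box $Q_s$. So every active profile is reached from $W$ in one or two moves inside $B$. Applying $(*)$ to the active members of $W$ gives a cycle of at most $2(t+1)\le4t$ moves, a contradiction.

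*Case* 2 (every active $y$ satisfies $g(y,r)<0$ for some $r\in S(B)$). Choose two distinct strategies $s,s'\in S(B)$ of the same player and put $W=K_s\cup K_{s'}$. We claim that if $x\in B$, $r\in S(B)$, and $g(x,r)>0$, then $x$ or $x[r]$ is reached in one move from $W$.

Suppose not. Then each of these two profiles lies in $Q_s$ unless it uses $s$, and lies in $Q_{s'}$ unless it uses $s'$. They cannot lie in a common flat box. So one of them uses $s$ and the other uses $s'$. It follows that $r\in\{s,s'\}$ and $x\in Q_r$, contrary to (3.2). The claim is proved.

Now let $y$ be active and $g(y,r)<0$ with $r\in S(B)$. By (2.1), the change from $y[r]$ to $y$ has positive gain. By the claim, $y$ is reached from $W$ in one or two moves inside $B$. In particular $W$ has an active member. Applying $(*)$ to the active members of $W$ gives a cycle of at most $2|W|\le4t$ moves, again a contradiction. ∎

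Let $\mathcal E$ be the family of boxes all of whose profiles are equilibria. Viewing a box as a product of simplices makes $\mathcal E$ a cell complex whose vertices are the equilibria. Its Euler characteristic is

$$\chi(\mathcal E)=\sum_{Q\in\mathcal E}(-1)^{\dim Q}.$$

THEOREM 3.5. *If a finite game satisfies $(\mathcal H_t)$ for some $t\ge1$, then $\chi(\mathcal E)=1$. In particular, the game has a Nash equilibrium, and it has exactly one if there are no ties.*

*Proof.* By (2.1), $\mathcal E$ consists precisely of the flat boxes $Q$ with $P(Q)=\emptyset$. The boxes having a given flat box $Q$ as a base are obtained by adding to $Q$ an arbitrary set $R\subseteq P(Q)$ of strategies. By Proposition 3.4, each box arises exactly once in this way. Therefore

$$1=\prod_{i=1}^n\ \sum_{\emptyset\ne B_i\subseteq X_i}(-1)^{|B_i|-1}
=\sum_B(-1)^{\dim B}
=\sum_{Q\text{ flat}}(-1)^{\dim Q}\sum_{R\subseteq P(Q)}(-1)^{|R|}
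=\chi(\mathcal E).$$

Without ties, all members of $\mathcal E$ are single profiles, so $\chi(\mathcal E)$ is the number of equilibria. ∎

Without ties, Proposition 3.4 says that every subgame has a unique source, and the last proof reduces to a counting argument familiar from unique sink orientations [7], [13]. In general a profile has at most $\dim X$ ties. So in any finite game it suffices to exclude cycles of length up to $4\sum_i(|X_i|-1)$, although a cycle may visit as many as $\prod_i|X_i|$ profiles.

### 3.2. Two players.

Here ties are harmless. The description of a minimal equilibrium-free game in the next proof is due to Boros, Gurvich, and Makino [3]. We include the argument for completeness.

THEOREM 3.6. *A finite two-player game with no cycle of at most four moves has a Nash equilibrium.*

*Proof.* Suppose not, and pass to a minimal subgame $A\times B$ without an equilibrium. Then $|A|,|B|\ge2$.

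For $a\in A$, the subgame on $(A\setminus\{a\})\times B$ has an equilibrium $(p(a),q(a))$. It is not an equilibrium of $A\times B$, so $a$ is the unique best reply to $q(a)$. Thus $q$ is injective and $|A|\le|B|$. By symmetry $|A|=|B|$. Hence all best replies are unique, and both best-reply maps are bijections.

A cycle of best replies spans a subgame without an equilibrium. By minimality, we can therefore write $A=\{a_j\}$ and $B=\{b_j\}$ with $j\in\mathbb Z_k$, where $b_j$ is the best reply to $a_j$ and $a_{j+1}$ is the best reply to $b_j$. Then $q(a_{j+1})=b_j$. Since $b_j$ is the best reply to $p(a_{j+1})$, we get $p(a_{j+1})=a_j$. Consequently,

$$f_1(a_j,b_j)\ge f_1(a,b_j)\quad\text{for all }a\in A\setminus\{a_{j+1}\}. \tag{3.3}$$

If $k=2$, alternating best replies give a cycle of four moves. If $k=3$, simultaneous best replies give

$$(a_2,b_0)\Rightarrow(a_1,b_2)\Rightarrow(a_0,b_1)\Rightarrow(a_2,b_0).$$

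If $k\ge4$, then $(a_0,b_2)\Rightarrow(a_2,b_0)\Rightarrow(a_0,b_2)$. Indeed, in both steps the second player gains strictly, and by (3.3) the first does not lose. Each case is a contradiction. ∎

### 3.3. Lower bounds.

We first show that each of the lengths two, three, and four has to be excluded. A cycle is *simple* if its profiles are distinct.

*Example* 3.7. All payoffs below are $0$ or $1$, and none of the three games has an equilibrium.

(a) In matching pennies, at each profile one player gains $1$ by switching and the other loses $1$. Thus $\Phi(x,y)<0$ only when the first of these players switches alone. The only simple negative cycle has length four. There are no ties, and $(\mathcal C_3)$ holds.

(b) Consider the following game, of the type introduced in [12]. Let $X_1=X_2=\mathbb Z_3$, with $f_1(a,b)=1$ exactly when $a=b+1$, and $f_2(a,b)=1$ exactly when $a=b$. At the six profiles with $a-b\in\{0,1\}$, we have $\Phi((a,b),y)<0$ only for $y=(b+1,a)$. These profiles form a cycle with no exit. Among the other three profiles, the only negative steps are from $(b+2,b)$ to $(b+1,b+2)$. So the simple negative cycles have lengths three and six.

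(c) In Jordan's game [8], $X_i=\{0,1\}$, and the three players receive $1$ when $x_1\ne x_3$, $x_2=x_1$, and $x_3=x_2$, respectively. At six profiles exactly one player receives $0$, and the only negative step is a switch by that player alone. These profiles form a cycle with no exit. The remaining profiles $(0,1,0)$ and $(1,0,1)$ form a negative cycle. So the simple negative cycles have lengths two and six.

The next example shows that the linear dependence on $t$ in Theorem 3.5 cannot be improved.

*Example* 3.8. Let $t\ge3$. There are $t$ players, indexed by $\mathbb Z_t$, and each chooses whether to enter. A profile is identified with the set $Z\subseteq\mathbb Z_t$ of entrants, and it has at most $t$ ties. Put

$$f_j(Z)=\begin{cases}1&\text{if }Z=\{j-1,j\},\\0&\text{otherwise.}\end{cases}$$

At $\{j-1\}$, player $j$ gains $1$ by entering and all other gains vanish. Every profile that is not a singleton is an equilibrium. Hence $\Phi(Z,Z')<0$ exactly when $Z=\{j-1\}$ and $j\in Z'$ for some $j$. The only simple negative cycle is $\{0\},\{1\},\dots,\{t-1\}$, so $(\mathcal C_{t-1})$ holds.

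Boxes are the intervals $\{Z\mid U\subseteq Z\subseteq V\}$. Such a box belongs to $\mathcal E$ exactly when $U=V=\emptyset$ or $|U|\ge2$. For fixed $U$, the sum of $(-1)^{|V\setminus U|}$ over all $V\supseteq U$ vanishes unless $U=\mathbb Z_t$. Therefore $\chi(\mathcal E)=2$, and $\emptyset$ is an isolated vertex of $\mathcal E$.

Thus the least $m$ for which $(\mathcal C_m)$ guarantees $\chi(\mathcal E)=1$ in all finite games with at most $t$ ties per profile lies between $t$ and $4t$.

*Remark* 3.9. (a) Theorem 3.5 covers games in which unilateral improvements cycle, and which therefore have no generalized ordinal potential [11]. In Example 3.8 with $t\ge5$ players, lower the payoff of every unrewarded entrant from $0$ to $-1$. This removes all ties. The moves from $\{j\}$ lead to $\emptyset$, $\{j+1\}$, and $\{j,j+1\}$. The only move from $\{j,j+1\}$ leads to $\{j+1\}$. All other moves lead to proper subsets. Every cycle thus has at least five moves and $(\mathcal H_1)$ holds, although $\{0\},\{0,1\},\{1\},\{1,2\},\dots$ is a cycle of unilateral improvements.

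(b) The proof of Theorem 3.5 uses only (2.1). It therefore applies to any gain function with these two properties, including nontransitive preferences. In that larger class, linear growth is necessary even for existence. Take one player with strategy set $\mathbb Z_{t+3}$, and let $g(x,x\pm1)=\pm1$ and $g=0$ otherwise. Each profile has $t$ ties, there is no equilibrium, and the shortest cycle has $t+3$ moves.

## 4. Existence of solutions.

We now return to the topological setting of [9].

### 4.1. Noncooperative games.

For each player $i$, let

$$D_i=\{(x,s)\in X\times X_i\mid s\text{ is a tie at }x\}.$$

THEOREM 4.1. *Let $X_1,\dots,X_n$ be nonempty compact topological spaces, and let $\operatorname{lev}_{\ge}\Phi(\cdot,y)$ be closed for every $y\in X$. The game has a Nash equilibrium under any one of the following conditions.*

(a) *For each finite box there is an integer $t\ge1$ such that the subgame on that box has at most $t$ ties per profile and satisfies $(\mathcal C_{4t})$.*

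(b) *$n=2$ and $\Phi$ satisfies $(\mathcal C_4)$.*

(c) *The payoffs are continuous, each $D_i$ is nowhere dense in $X\times X_i$, and $\Phi$ satisfies $(\mathcal C_4)$.*

(d) *Whenever $\Phi(x^j,x^{j+1})\le0$ for $j=1,2,3,4$, with $x^5:=x^1$, all four values are zero.*

*Proof.* Suppose first that every finite subgame has an equilibrium. Given $y^1,\dots,y^p\in X$, an equilibrium of a finite box containing them lies in all the sets $\operatorname{lev}_{\ge}\Phi(\cdot,y^l)$. By compactness, the closed sets $\operatorname{lev}_{\ge}\Phi(\cdot,y)$, $y\in X$, then have a common point, which is an equilibrium. So (a) and (b) follow from Theorems 3.5 and 3.6.

For (d), fix a finite box $B$ and injective functions $u_i:B_i\to\mathbb R$. Replace $f_i(x)$ by $f_i(x)+\eta u_i(x_i)$. For small $\eta>0$, the new game on $B$ has no ties, and all nonzero gains keep their signs. In a move of the new game, all the original gains are therefore nonnegative.

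Suppose that the new game has a cycle of at most four moves. Extend it to length four by repeating a profile, and recall that $\Phi(x,x)=0$. By (d), all the original gains along the cycle vanish. Then $\sum_iu_i(x_i)$ increases strictly at each move, which is impossible. By Theorem 3.5 with $t=1$, the new game has an equilibrium. This is also an equilibrium of the original subgame on $B$, and the first paragraph applies.

For (c), suppose that there is no equilibrium. By continuity and compactness, there are open sets $V_1,\dots,V_p$ covering $X$ and nonempty open sets $U_l\subseteq X_{i(l)}$ such that $g>0$ on $V_l\times U_l$. Append the sets $X_1,\dots,X_n$ to the list of the $U_l$. A point of $U=\prod_lU_l$ then determines a finite box, whose strategies are its coordinates.

Choose one coordinate of $U$ for each player, and one further coordinate belonging to some player $i$. This defines a continuous open map $U\to X\times X_i$, so the preimage of $D_i$ is nowhere dense. There are finitely many such maps. Hence some point of $U$ avoids all these preimages, and the subgame it determines has no ties. By Theorem 3.5, this subgame has an equilibrium $\bar x$. But $\bar x\in V_l$ for some $l\le p$, and the strategy chosen from $U_l$ has positive gain at $\bar x$, a contradiction. ∎

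*Remark* 4.2. Condition (a) holds whenever $\Phi$ is cyclically anti-quasimonotone. So Theorem 4.1 contains [9, Corollary 4.6], and the inclusion is strict by Example 2.3. In (a)–(c), the proof uses only the absence of short cycles of moves.

By Example 3.7(a), $(\mathcal C_4)$ cannot be replaced by $(\mathcal C_3)$ in (b), in (c), or in (a) with $t=1$. Adding players with a single strategy extends this example to any $n\ge2$.

The assumption on ties in (c) is mild. Suppose that each $X_i$ is the closure of a bounded connected open subset of a Euclidean space, and that the payoffs are real-analytic near $X$. Then $D_i$ is nowhere dense unless $f_i$ is independent of $x_i$, by the identity theorem applied to $g$.

### 4.2. Saddle points.

Let $\varphi:A\times B\to\mathbb R$. The Nikaido–Isoda bifunction of the zero-sum game in which the first player minimizes $\varphi$ is

$$\Psi\big((a,b),(a',b')\big)=\varphi(a',b)-\varphi(a,b').$$

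Call $\bar x$ a *$\delta$-saddle point* if $\Psi(\bar x,y)\ge-\delta$ for all $y$. If $\Psi+\varepsilon$ is cyclically anti-quasimonotone, then [9, Theorem 2.7] gives an $\varepsilon$-saddle point under its topological assumptions. The following result determines what is lost at finite order.

THEOREM 4.3. (a) *Let $A,B$ be nonempty compact spaces and let $\varepsilon\ge0$. If $\Psi+\varepsilon$ satisfies $(\mathcal C_4)$ and $\{x\mid\Psi(x,y)\ge-2\varepsilon\}$ is closed for every $y$, then $\varphi$ has a $2\varepsilon$-saddle point.*

(b) *For every $m\ge1$ and $\varepsilon>0$, there is a finite matrix $\varphi$ such that $\Psi+\varepsilon$ satisfies $(\mathcal C_m)$, but $\varphi$ has no $\delta$-saddle point with $\delta<2\varepsilon$.*

*Proof.* (a) By the finite intersection argument used for Theorem 4.1, we may assume that $A$ and $B$ are finite. Put $\overline v=\min_a\max_b\varphi$ and $\underline v=\max_b\min_a\varphi$. If there is no $2\varepsilon$-saddle point, then $\overline v-\underline v>2\varepsilon$.

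Iterating best replies yields a periodic sequence $a_j,b_j$, $j\in\mathbb Z_k$, with

$$\varphi(a_j,b_j)\ge\overline v,\qquad\varphi(a_{j+1},b_j)\le\underline v.$$

Call $(i,j)\in\mathbb Z_k^2$ *low* if $\varphi(a_i,b_j)\le(\overline v+\underline v)/2$, and *high* otherwise. Thus $(j,j)$ is high and $(j+1,j)$ is low.

It cannot happen that

$$\min\{\varphi(a,b),\varphi(a',b')\}>\max\{\varphi(a,b'),\varphi(a',b)\}+\varepsilon,$$

because $(a,b),(a',b),(a',b'),(a,b')$ would then be a negative cycle of $\Psi+\varepsilon$. Apply this to the rows $a_i,a_j$ and the columns $b_i,b_j$. It shows that $(i,j)$ and $(j,i)$ are never both low, so at most $k(k-1)/2$ pairs are low. Now apply it to the rows $a_{i+1},a_{j+1}$ and the columns $b_j,b_i$. It shows that $(i+1,j)$ and $(j+1,i)$ are never both high, so at most $k(k-1)/2$ pairs are high. Since there are $k^2$ pairs, this is a contradiction.

(b) Let $A=B=\mathbb Z_{m+1}$. Put $\varphi(j,j)=\varepsilon$, $\varphi(j+1,j)=-\varepsilon$, and $\varphi=0$ elsewhere. Then $\Psi((a,b),(a',b'))<-\varepsilon$ exactly when $(a',b')=(b+1,a)$, and the value in that case is $-2\varepsilon$. Every profile has such a successor, so there is no $\delta$-saddle point with $\delta<2\varepsilon$. Each such step increases $a+b$ by $1$ modulo $m+1$. Hence every negative cycle of $\Psi+\varepsilon$ has length at least $m+1$. ∎

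For $\varepsilon=0$, part (a) is essentially Shapley's theorem [12], and it shows that only $m\le4$ is needed in [9, Corollary 4.3(ii)]. For $\varepsilon>0$, the best accuracy guaranteed in finite matrices takes three values:

- there is no guarantee under $(\mathcal C_3)$, as one sees by rescaling matching pennies;
- it is exactly $2\varepsilon$ under $(\mathcal C_m)$ for each finite $m\ge4$;
- it is $\varepsilon$ when cycles of all lengths are excluded.

## 5. Concluding remarks.

For general bifunctions, the Weierstrass theorem of [9] needs cycles of every length. For Nikaido–Isoda bifunctions, four is the exact threshold for existence in two-player games, in games with at most one tie per profile, and in continuous games with nowhere dense ties. Longer cycles still matter for the shape of the equilibrium set (Example 3.8) and for approximation (Theorem 4.3).

Two questions remain open here. The first is the best constant, between $1$ and $4$, in the bound $4t$ of Theorem 3.5. The second is whether some fixed $(\mathcal C_m)$ guarantees an equilibrium for three or more players with arbitrarily many ties. Example 3.8 has equilibria and so does not answer it. That example does show that a positive answer cannot come from the identity $\chi(\mathcal E)=1$.
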